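# Certifying the absence of a ranked community in a random tournament

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alignment of a ranking with a tournament is the number of edges that agree with it minus the number that disagree. We determine how well low-degree polynomials can certify that a random tournament on $n$ vertices has no well-aligned ranking of any $k=n^\beta$ of its vertices. For $\frac12<\beta\le1$, the best certifiable bound is
$$\left(\tfrac{2\beta-1}{\pi}+o(1)\right)k\sqrt n\log n .$$
A polynomial-time algorithm attains it, and no polynomial of degree $n^{o(1)}$ improves its leading constant. For global rankings, this is half of the spectral bound and exceeds the true optimum by a factor of order $\log n$. The gap stays unbounded at every degree $o(n)$. Ruling out a ranked community therefore requires a logarithmically stronger signal than recovering one.

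The main step constructs tournaments that contain such a ranking although their edges are *exactly* $n^{\Omega(1)}$-wise independent. It rests on a general method for hiding structures of rank up to $n^{1/2-\eta}$ at the spectral edge of a random sign matrix.

## 1 Introduction

Suppose that every two of $n$ individuals have met once, and that we know who won each encounter. We would like to prove that no large group among them is organized by a hierarchy. A failed search for a hierarchy does not prove this. We need a bound that holds for every group and every ranking at once.

We record the outcomes in a *tournament*, a skew-symmetric matrix $Y$ with entries $\pm1$ off the diagonal. Write $\mathcal Q$ for the uniform distribution on tournaments. For a ranking $\sigma$ of a set $S\subseteq[n]$, let
$$\operatorname{align}(\sigma,Y)=\sum_{u,v\in S:\ \sigma(u)<\sigma(v)}Y_{uv},\qquad \mathrm{OPT}_k(Y)=\max_{|S|=k}\ \max_\sigma\ \operatorname{align}(\sigma,Y).$$
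The optimum is nondecreasing in $k$, because a new vertex can be placed either first or last.

Kunisky, Spielman, Wein, and Yu [KSWY24] introduced the *planted ranked subgraph* model. In it, the edges among about $k$ hidden vertices agree with a hidden ranking with probability $\frac12+q$, which produces alignment about $qk^2$. They found the thresholds for detecting and for recovering this community, and showed that the two differ.

Both of those tasks assume a particular model of how a hierarchy affects the data. We consider the third standard task, *certification*, which must exclude every hierarchy of a given strength. It has a threshold of its own, which we locate together with its leading constant.

### 1.1 Certification

**Definition 1.1 (Certificates).** Let $t=t(n)$.

- An algorithm *certifies the bound $t$* if its output is at least $\mathrm{OPT}_k(Y)$ on every tournament, and is at most $t$ with probability $1-o(1)$ under $\mathcal Q$.
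- Polynomials $f=f_n$ *certify the bound $t$* if $f(Y)\ge1$ on every tournament with $\mathrm{OPT}_k(Y)>t$, and $\mathbb E_{\mathcal Q}f^2=o(1)$.

Up to centering, the second notion is the low-degree refutation of [KVWX23]. It includes spectral certificates analyzed by the trace method.

A random tournament is *$D$-wise independent* if any $D$ of its entries above the diagonal are independent uniform signs.

### 1.2 Main Results: Certification Thresholds

Fix $\beta\in(\frac12,1]$, and set
$$k=\lfloor n^\beta\rfloor,\qquad t_k=\frac{2\beta-1}{\pi}\,k\sqrt n\log n .$$

**Theorem 1.2 (Sharp certification threshold).** *For every $\varepsilon>0$ there is $c>0$ with the following properties.*

- *The bound $(1+\varepsilon)t_k$ is certified by a polynomial-time algorithm, and by polynomials of degree $O(\log n)$.*
- *For all large $n$, there is a $2\lceil n^c\rceil$-wise independent tournament with $\mathrm{OPT}_k>(1-\varepsilon)t_k$ with probability at least $1-1/n$. Consequently, no polynomials of degree at most $n^c$ certify the bound $(1-\varepsilon)t_k$.*

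Comparing $t_k$ with the planted alignment $qk^2$ gives three different scales.

| Task | Bias at which efficient algorithms succeed | Source |
|---|---|---|
| Detection | $q\gg n^{3/4}/k^{3/2}$ | [KSWY24] |
| Recovery | $q\gg \sqrt n/k$ | [KSWY24] |
| Certification | $q\ge(1+\varepsilon)\frac{2\beta-1}{\pi}\sqrt n\log n/k$ | Theorem 1.2 |

For $k=n$, the true optimum under $\mathcal Q$ is $\Theta(n^{3/2})$, and the direct spectral bound is $(\frac2\pi+o(1))n^{3/2}\log n$. Low-degree certificates can halve that bound and can do no better.

The theorem also settles an extremal question about limited independence. For $\omega(\log n)\le D\le n^{o(1)}$, the largest alignment that a $D$-wise independent tournament can typically have is $(\frac1\pi+o(1))n^{3/2}\log n$.

Degree $n^\delta$ does improve the constant, so $c$ must tend to zero with $\varepsilon$. For global rankings, however, removing the gap takes linear degree.

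**Theorem 1.3 (Higher degrees).**

- *For $0\le\delta<2\beta-1$ and $\varepsilon>0$, the bound $\frac{2\beta-1-\delta+\varepsilon}{\pi}k\sqrt n\log n$ is certified in time $\exp(O(n^\delta\log n))$, and by polynomials of degree $O(n^\delta\log n)$.*
- *There is an absolute constant $c_0>0$ such that, for $k=n$ and $1\le D=o(n)$, no polynomials of degree at most $D$ certify the bound $c_0n^{3/2}\log(n/D)$.*

Our lower bounds are unconditional statements about polynomials. For general algorithms they are evidence only, since low-degree predictions have known exceptions [BHJK25]. We do not prove a sum-of-squares lower bound, and we leave open the optimal constant when $\delta>0$.

### 1.3 Main Results: Quiet Planting

The lower bound in Theorem 1.2 follows from a result that does not mention rankings. Write $\|A\|_{\rm rc}$ for the largest absolute row or column sum of a matrix $A$. Call a labeling $x\in[T]^n$ *balanced* if every label is used $(1\pm n^{-1/8})n/T$ times.

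**Theorem 1.4 (Exact quiet planting).** *Fix $\eta>0$ and an integer $L$. Let $T\le n^{1/2-\eta}$ and $D=n^{o(1)}$. Suppose that $R\in\mathbb R^{T\times T}$ satisfies*
$$\|R\|\le1,\qquad R^L=0,\qquad R\mathbf 1=R^\top\mathbf 1=0,\qquad \|R\|_{\rm rc}\le n^{o(1)} .$$
*For all large $n$, a uniform $x\in[T]^n$ can be coupled with a $D$-wise independent tournament $Y$ so that, for some $\rho=1-o(1)$ and every balanced $x$,*
$$\mathbb E[Y_{uv}\mid x]=\frac{\rho\,T}{\sqrt n}\,(R-R^\top)_{x_ux_v}+O(n^{-3}),\qquad \big\|\operatorname{Cov}\big((Y_{uv})_{u<v}\mid x\big)\big\|\le3 .$$

The conditional mean can have a polynomial number of singular values arbitrarily close to $2\sqrt n$, the spectral edge of a random tournament.

The construction has two stages. First we reduce the noise in the planted directions. Because $R$ is nilpotent, this nearly cancels the effect of the planting along long paths. Signed counts of small subgraphs may still be shifted by polynomially many standard deviations. We then cancel all remaining cumulants exactly, using an independent perturbation supplied by the next theorem.

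Write $|F|$ and $v(F)$ for the numbers of edges and non-isolated vertices of a graph $F$ on $[n]$.

**Theorem 1.5 (Prescribing cumulants).** *Fix $c>0$ and let $D=n^{o(1)}$. For $1\le|F|\le D$, let $\kappa_F$ be real numbers that vanish on disconnected graphs and satisfy*
$$|\kappa_F|\le n^{(1-v(F))/2-c|F|}.$$
*For all large $n$, there are random variables $(X_e)_{e\in\binom{[n]}2}$, all bounded in absolute value by a deterministic $o(1)$, such that $(X_e)_{e\in F}$ has joint cumulant exactly $\kappa_F$ for every such $F$.*

### 1.4 Related Work

The ranking problem for random tournaments goes back to Erdős and Moon [EM65]. The order $n^{3/2}$ of the optimum is due to Spencer [Spe71, Spe80], with a simpler proof of the upper bound by de la Vega [dlV83]. Spectral bounds of order $n^{3/2}\log n$ are classical; see [AS16, Chapter 9].

Charikar, Makarychev, and Makarychev [CMM07] gave an $O(\log n)$ approximation for the alignment in the worst case. They also used a sum of sines to build digraphs whose best ranking beats every cut by a logarithmic factor. The pattern that we plant is a periodic version of theirs.

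Bandeira, Kunisky, and Wein [BKW20] introduced spectral planting for Gaussian matrices, and Ghosh et al. [GJJPR20] proved a corresponding sum-of-squares lower bound. Spectral planting relies on rotational invariance, and rounding a Gaussian instance to signs loses a factor $\sqrt{2/\pi}$.

The idea of hiding a partition by fixing each vertex's degree into each class comes from the equitable block model of [BBKMW21], where the number of classes is constant. Kothari, Vempala, Wein, and Xu [KVWX23] studied quiet planting with polynomially many classes, for coloring, where small subgraph counts are an obstacle. Bresler and Jiang [BJ23] separated detection from refutation for dense subgraphs.

Several of our supporting arguments adapt known ones:

- Lemma 3.2(a) follows the duality argument of [OZ18]. It corrects only very small discrepancies, which is why Theorem 1.5 is needed.
- The search over small subsets in Theorem 1.3 follows the approach of [DKWB19] to sparse PCA.
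- The lower bound in Theorem 1.3 uses moment matching [DKS17] and samplewise degree [BBHLS21].

## 2 Notations

Logarithms are natural, and $\pi$ always denotes the number. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms. The norm $\|\cdot\|_{\rm rc}$ is submultiplicative and bounds every entry.

Let $\mathcal E=\binom{[n]}2$. We identify skew-symmetric matrices with $\mathbb R^{\mathcal E}$ through their entries above the diagonal, so that $\langle Z,Z'\rangle=\frac12\operatorname{tr}(Z^\top Z')$. For $F\subseteq\mathcal E$, let $Z^F=\prod_{e\in F}Z_e$. The *cycle rank* $b(F)$ is $|F|-v(F)$ plus the number of components of $F$.

In Sections 3.2 and 5 and the appendix, we fix a sequence $2\le D=n^{o(1)}$. There, $n^{o(j)}$ denotes a factor at most $n^{\eta_nj}$, where $\eta_n\to0$ uniformly in $1\le j\le D$. This absorbs any factor $j^{O(j)}$. For example, at most $n^{v+o(j)}$ graphs on $[n]$ have $j$ edges and $v$ vertices.

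The letters $c,C$ denote positive constants that may change between occurrences. They do not depend on $n$, on $j$, or on the graph or labeling under discussion.

## 3 Preliminaries

### 3.1 Hypercontractivity

We use three standard inequalities for functions of independent signs or standard Gaussians [O'D14, Chapters 9 and 11]. If $f$ has degree $d$, then
$$\|f\|_p\le(p-1)^{d/2}\|f\|_2\quad(p\ge2),\qquad \|f\|_2\le e^d\|f\|_1 .$$
For any $f$, its Fourier or Hermite part of degree $j$ satisfies $\|f^{=j}\|_2\le(p-1)^{-j/2}\|f\|_p$ for $1<p\le2$.

Taking $p=1+1/s$ and interpolating between $L^1$ and $L^2$ gives, for $s\ge1$,
$$\|f\|_1=1,\quad \|f\|_2\le e^s\quad\Longrightarrow\quad\|f^{=j}\|_2\le e^2s^{j/2}.\tag{1}$$

### 3.2 Multilinear Cumulants

We compute with polynomials in commuting variables $(z_e)_{e\in\mathcal E}$, setting every $z_e^2$ and every monomial of degree above $D$ to zero. For a random vector $X$ indexed by $\mathcal E$, define
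$$M_X=\mathbb E\,e^{\langle z,X\rangle}=\sum_{|F|\le D}\mathbb E[X^F]z^F,\qquad \kappa_X=\log M_X .$$
The coefficient of $z^F$ in $\kappa_X$ is the joint cumulant
$$\sum_{\{F_1,\dots,F_r\}\text{ a partition of }F}(-1)^{r-1}(r-1)!\prod_{i=1}^r\mathbb E[X^{F_i}].\tag{2}$$
Joint cumulants are multilinear, and they vanish when the variables split into two independent nonempty families. For independent $X,X'$ we have $\kappa_{X+X'}=\kappa_X+\kappa_{X'}$.

Let $|u|_j$ be the Euclidean norm of the degree-$j$ coefficients of $u$.

**Definition 3.1.** A polynomial $u$ without constant term is

- *$r$-realizable* if $u=\kappa_X$ for some $X$ with values in $[-r,r]^{\mathcal E}$;
- *small* if, for some $c>0$ and all large $n$, we have $|u|_j\le n^{-cj}$ for $1\le j\le D$;
- *negligible* if, for some $c>0$ and all large $n$, its coefficients are at most $\exp(-n^c)$ in absolute value.

The sum of an $r$-realizable and an $r'$-realizable polynomial is $(r+r')$-realizable. If $u(z)$ is $r$-realizable and $\lambda>0$, then $u(\lambda z)$ is $\lambda r$-realizable.

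Negligible polynomials are small. Counting graphs also shows that
$$|u_F|\le n^{-v(F)/2-c|F|}\ \text{ for all }F\quad\Longrightarrow\quad u\text{ is small}.\tag{3}$$
For homogeneous $u_i$ of positive degrees $j_i$ with sum $j$, Cauchy–Schwarz gives
$$|u_1\cdots u_r|_j\le\sqrt{j!}\,\prod_i|u_i|_{j_i}.\tag{4}$$
Hence $e^u-1$ and $\log(1+u)$ are small whenever $u$ is.

Finally, suppose that two polynomials with constant term $1$ and coefficients bounded by $n^{O(D)}$ differ negligibly. By (2), their logarithms also differ negligibly.

**Lemma 3.2 (Small corrections).**

*(a) Every small polynomial is $o(1)$-realizable.*

*(b) Let $X=X'+X''$, where always $|X'_e|\le r\le2$. Suppose that each $X''_e$ is a polynomial of bounded degree in independent signs or Gaussians, with $\mathbb E(X''_e)^2\le n^{-c}$. Then $\kappa_X$ is $(r+o(1))$-realizable.*

*Proof.* (a) Suppose $|u|_j\le n^{-cj}$, and let $\lambda=n^{-c/2}$. Then $w=\exp(u(z/\lambda))-1$ is small. It suffices to show that $1+w=M_X$ for some $X$ with values in $\{\pm1\}^{\mathcal E}$.

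Otherwise, a separating hyperplane gives a function $f\ge0$ on the cube, of degree at most $D$, with $\mathbb Ef=1$ and $1+\sum_Fw_F\hat f(F)<0$. But (1) gives
$$\Big|\sum_Fw_F\hat f(F)\Big|\le\sum_{j\ge1}e^2D^{j/2}|w|_j=o(1),$$
a contradiction.

(b) Form $\tilde X$ by clipping each $X''_e$ to $[-n^{-c/4},n^{-c/4}]$. Hypercontractivity and Markov's inequality, with $p$ a small power of $n$, give $\mathbb P[X\ne\tilde X]\le\exp(-n^{c'})$ for some $c'>0$.

All coordinates of $X$ and $\tilde X$ have $L^{2D}$ norm at most $3$. By Cauchy–Schwarz, $M_X-M_{\tilde X}$ is negligible, and hence so is $\kappa_X-\kappa_{\tilde X}$. Apply (a) to this difference. ∎

### 3.3 Two Matrices

Let $\mathsf S_J$ be the $J\times J$ matrix with entries $\operatorname{sign}(b-a)$. The eigenvalues of $\mathrm i\,\mathsf S_J$ are $\cot\frac{(2j-1)\pi}{2J}$ for $1\le j\le J$ [KSWY24]. Therefore
$$\|\mathsf S_J\|_*=\tfrac2\pi J\log J+O(J).\tag{5}$$

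For even $J$, let $H$ be the discrete Hilbert transform,
$$H_{ab}=\frac2J\sum_{j=1}^{J/2-1}\sin\frac{2\pi j(b-a)}J=\begin{cases}\frac2J\cot\frac{\pi(b-a)}J,&b-a\text{ odd},\\0,&b-a\text{ even}.\end{cases}$$
The first expression shows that $H$ is skew-symmetric, that $\|H\|\le1$, and that $H\mathbf 1=0$. The second gives $\|H\|_{\rm rc}=O(\log J)$ and
$$\sum_{a<b}H_{ab}=\sum_{d<J/2,\ d\text{ odd}}(J-2d)\,\frac2J\cot\frac{\pi d}J=\tfrac1\pi J\log J+O(J).\tag{6}$$

## 4 Proofs for Certification Thresholds

### 4.1 Sharp Threshold: Proof of Theorem 1.2

#### 4.1.1 Upper Bound

We prove the first part of Theorem 1.3. Its case $\delta=0$ is the present claim. Let
$$\ell=\lceil n^\delta\rceil+1,\qquad m=\lceil\sqrt{n\ell}\rceil,\qquad J=\lceil k/m\rceil .$$
Then $mJ=(1+o(1))k$ and $\log J=(\frac{2\beta-1-\delta}2+o(1))\log n$.

Cut any ranking of $k$ vertices into $J$ consecutive blocks of size at most $m$. The comparisons between different blocks form a submatrix of $\mathsf S_J\otimes\mathbf 1_m\mathbf 1_m^\top$, so their nuclear norm is at most $m\|\mathsf S_J\|_*$. Each block contributes at most $\mathrm{OPT}_m$, which we bound by averaging over subsets of size $\ell$. Thus every tournament satisfies
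$$\mathrm{OPT}_k(Y)\le\tfrac12\,m\|\mathsf S_J\|_*\|Y\|+J\,\frac{m(m-1)}{\ell(\ell-1)}\,\mathrm{OPT}_\ell(Y).\tag{7}$$
The algorithm outputs the right side, which takes time $n^{\ell+O(1)}$.

Fix a small $\eta>0$, and put $r=\lceil\ell\log n\rceil$ and $\tau=2e\ell\sqrt r$. Suppose that $\|Y\|\le(2+\eta)\sqrt n$ and $\mathrm{OPT}_\ell(Y)\le\tau$. By (5), the output is then at most
$$\frac{2+\eta+o(1)}\pi\,k\sqrt n\log J+O\big(k\sqrt{n\log n}\big),$$
which is within the claimed bound.

If either supposition fails, then the following polynomial is at least $1$:
$$f(Y)=\operatorname{tr}\left[\Big(\frac{Y^\top Y}{(2+\eta)^2n}\Big)^{p}\right]+\sum_\sigma\Big(\frac{\operatorname{align}(\sigma,Y)}\tau\Big)^{2r}.$$
Here $\sigma$ ranges over the at most $n^\ell$ rankings of $\ell$-element sets.

The Füredi–Komlós count of even closed walks gives $\mathbb E_{\mathcal Q}\operatorname{tr}[(Y^\top Y)^s]\le n((4+o(1))n)^s$ for $s=O(\log n)$ [AGZ10, Section 2.1.6]. So the first term of $f$ has second moment at most $n^2\big(\frac{2+o(1)}{2+\eta}\big)^{4p}$. This is $o(1)$ when $p$ is a large enough multiple of $\log n$.

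For each $\sigma$ we have $\|\operatorname{align}(\sigma,\cdot)\|_{4r}\le2\ell\sqrt r$. So the second term has $L^2$ norm at most $n^\ell e^{-2r}=o(1)$.

Hence $f$ certifies the bound. Since $f<1$ with high probability, the algorithm does too. ∎

#### 4.1.2 Lower Bound

First let $D=n^{o(1)}$. Fix a small $\eta>0$, and put
$$L=\lceil1/\eta\rceil,\qquad T=\lfloor n^{1/2-\eta}\rfloor,\qquad m=n/T .$$
Let $J$ be the largest even integer not exceeding $(1-\eta)k/(mL)$. Then $JL\le T$ and $\log J=(\beta-\frac12-\eta+o(1))\log n$.

Identify $JL$ of the labels with $[J]\times[L]$. A vertex with label $(a,s)$ has *level* $a$, and the other vertices are unranked. Let $\Lambda$ be the $L\times L$ matrix with ones just above the diagonal and zeros elsewhere. Take $R=H\otimes\Lambda$, padded with zeros. This matrix satisfies the hypotheses of Theorem 1.4, and
$$R-R^\top=H\otimes(\Lambda+\Lambda^\top).$$

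Draw $(x,Y)$ from that theorem. By the Chernoff bound, $x$ is balanced except with probability $\exp(-n^c)$. Fix a balanced $x$. At most $k$ vertices are then ranked.

Let $W$ be the sum of $Y_{uv}$ over pairs in which $u$ has a lower level than $v$. Within each level, either an ordering or its reverse has nonnegative alignment. Hence $\mathrm{OPT}_k\ge W$.

By (6) and the bound $\sum_{a,b}|H_{ab}|=O(J\log J)$,
$$\begin{aligned}\mathbb E[W\mid x]&=(1+o(1))\,\frac{T m^2}{\sqrt n}\cdot2(L-1)\cdot\frac{J\log J}\pi\\ &\ge\big((1-\eta)^2-o(1)\big)\,\frac{2\beta-1-2\eta}\pi\,k\sqrt n\log n .\end{aligned}$$
For small $\eta$, this exceeds $(1-\varepsilon/2)t_k$. Also $\operatorname{Var}(W\mid x)\le3k^2$. By Chebyshev's inequality, $\mathrm{OPT}_k>(1-\varepsilon)t_k$ with probability at least $1-1/n$ for large $n$.

Now let $D^*(n)$ be the largest $D$ for which a $D$-wise independent tournament with this property exists. If $D^*(n)=n^{o(1)}$ along some subsequence, then taking $D=D^*+1$ along it contradicts what we have just shown. So $D^*(n)\ge2\lceil n^c\rceil$ for some $c>0$ and all large $n$.

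Let $\mathcal P$ be the corresponding law. Suppose that $f$ has degree at most $n^c$, and that $f\ge1$ whenever $\mathrm{OPT}_k>(1-\varepsilon)t_k$. Then $\mathbb E_{\mathcal Q}f^2=\mathbb E_{\mathcal P}f^2\ge1-1/n$, so $f$ is not a certificate. ∎

### 4.2 Higher Degrees: Proof of Theorem 1.3

Section 4.1.1 proved the upper bound. For the lower bound we can afford to lose a constant factor, so a simpler planting suffices.

**The distribution.** Let $J$ be an even integer nearest to $(n/D)^{1/20}$, so that $J\to\infty$. Put $m=\lfloor n/(2J)\rfloor$ and $h=mJ$, and fix disjoint vertex sets $V_1,V_2$ of size $h$.

Let $x$ be a uniformly random partition of $V_2$ into $J$ labeled classes of size $m$. Let $U_x\in\mathbb R^{h\times J}$ have the normalized class indicators as its columns. Let $\mu_a$ be $\sqrt J/2$ times row $a$ of $H$.

Independently for each $u\in V_1$, draw a uniform $a_u\in[J]$ and then
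$$g_u\sim\mathcal N\big(U_x\mu_{a_u},\ I-\tfrac14U_xH^\top HU_x^\top\big).$$
Set $Y_{uv}=\operatorname{sign}(g_{uv})$ for $v\in V_2$, and orient all other edges independently and uniformly. Call this law $\mathcal P$. Standard Gaussian rows would give $\mathcal Q$.

Relative to the standard Gaussian, the density of $\mathcal N(\mu_a,I-\frac14H^\top H)$ has squared $L^2$ norm at most $(16/15)^{J/2}e^{J/4}\le e^J$. Let $\psi$ be the average of these densities over $a$. It depends only on the component of its argument orthogonal to $\mathbf 1$.

The mixture has mean zero and identity covariance, so $\psi^{=1}=\psi^{=2}=0$. By (1), $\|\psi^{=j}\|_2^2\le e^4J^j$.

**Low degrees.** Given $x$, each row has density $\psi(U_x^\top g)$. For an independent copy $x'$, put
$$O=U_x^\top U_{x'}-\mathbf 1\mathbf 1^\top/J,\qquad \theta=\mathbb E_g\big[\psi(U_x^\top g)\psi(U_{x'}^\top g)\big]-1 .$$
Always $|\theta|\le e^J$. When $J\|O\|\le\frac12$, the Hermite expansion gives
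$$|\theta|\le\sum_{j\ge3}\|O\|^j\|\psi^{=j}\|_2^2\le C(J\|O\|)^3 .$$

Hoeffding's inequality for sampling without replacement gives $\mathbb P[|O_{ab}|>s]\le2e^{-2ms^2}$. Consequently
$$\mathbb E\|O\|^{3j}\le\big(CJ\sqrt{j/m}\big)^{3j},\qquad \mathbb P\big[J\|O\|>\tfrac12\big]\le2J^2e^{-m/(2J^4)} .$$

Project the likelihood ratio of the Gaussian rows onto the span of the functions that each depend on at most $2D$ rows. The squared norm of this projection is
$$\sum_{j=0}^{2D}\binom hj\mathbb E\,\theta^j\le1+\sum_{j=1}^{2D}\Big(CJ^{15/2}\sqrt{j/n}\Big)^j+e^{CJD-cn/J^5}=1+o(1),$$
since $n/D=\Theta(J^{20})$. Therefore
$$|\mathbb E_{\mathcal P}f|\le2\,\|f\|_{L^2(\mathcal Q)}\qquad\text{whenever }\deg f\le2D.\tag{8}$$

**Alignment.** Let $W_u=\sum_{v\in V_2}\operatorname{sign}(x_v-a_u)Y_{uv}$, and let $W=\sum_{u\in V_1} W_u$. Given the labels, $Y_{uv}$ has mean $(1+o(1))\sqrt{J/(2\pi m)}\,H_{a_ux_v}$. So (6) gives $\mathbb E[W\mid x]\ge cn^{3/2}\log J$.

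Given $x$, the variables $W_u$ are independent. By Cauchy–Schwarz against a standard Gaussian row,
$$\mathbb P[|W_u|>s\mid x]\le2e^{J/2-s^2/(4h)}.$$
Thus each is subgaussian with variance proxy $O(Jh)$. It follows that $W$ is within $n^{3/2}$ of its conditional mean, except with probability $e^{-cn/J}$.

Rank $V_1\cup V_2$ by label. The edges inside $V_1$ and inside $V_2$ are independent uniform signs. Those joining different labels contribute at least $-n^{3/2}$, except with probability $e^{-cn}$. Break ties as in Section 4.1.2. We conclude that $\mathrm{OPT}_n>c_0n^{3/2}\log(n/D)$ outside an event $\mathcal B$ of probability $e^{-cn/J}=e^{-\omega(D)}$.

Suppose that a polynomial $f$ of degree at most $D$ certifies this bound. By (8) and hypercontractivity, $\mathbb E_{\mathcal P}f^2\le2\cdot3^D\,\mathbb E_{\mathcal Q}f^2$. Hence
$$\mathbb E_{\mathcal P}f\ge1-\mathcal P(\mathcal B)-\sqrt{\mathcal P(\mathcal B)\,\mathbb E_{\mathcal P}f^2}=1-o(1).$$
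This contradicts (8). ∎

## 5 Proofs for Quiet Planting

### 5.1 Exact Quiet Planting: Proof of Theorem 1.4

Put
$$B=R-R^\top,\qquad N=R^\top R,\qquad m=n/T,\qquad \gamma=T/\sqrt n\le n^{-\eta}.$$
For a labeling $x$, define $n\times n$ matrices by $(\Delta_x)_{uv}=\gamma B_{x_ux_v}$ and $(N_x)_{uv}=N_{x_ux_v}/m$. Let $\Sigma_x$ be the symmetric operator $Z\mapsto(I-N_x)Z(I-N_x)$ on $\mathbb R^{\mathcal E}$. Given $x$, we aim for the cumulants
$$\Theta_x=\langle z,\Delta_x\rangle+\tfrac12\langle z,\Sigma_xz\rangle .$$

The proof has three steps. We realize $\Theta_x$ with bounded variables, estimate the cumulants that remain after averaging over $x$, and cancel them with Theorem 1.5.

#### 5.1.1 Realization Given the Labels

**Proposition 5.1.** *Uniformly over balanced $x$, the polynomial $\Theta_x$ is $(1+o(1))$-realizable.*

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each class. Let $\Pi$ be the orthogonal projection $Z\mapsto(I-P)Z(I-P)$ of $\mathbb R^{\mathcal E}$, and put $\bar\Pi=I-\Pi$.

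Both $\Pi$ and $\bar\Pi$ are block diagonal. There is one block for each unordered pair of classes, equal or distinct, and each block has at most $4m^2$ coordinates.

If $e$ joins distinct classes of sizes $m_a$ and $m_b$, then $\Pi_{ee}=(1-1/m_a)(1-1/m_b)$. If $e$ lies within a class of size $m_a$, then $\Pi_{ee}=1-2/m_a$. Hence every entry of $\bar\Pi$ is at most $4/m$ in absolute value.

We first realize $\frac12\langle z,\Pi z\rangle$. Restrict attention to one block, and let $g$ be a vector of independent signs on it. We have $\Pi g=g-\bar\Pi g$, and the coordinates of $\bar\Pi g$ have variance at most $4/m$. By Lemma 3.2(b), the polynomial
$$\kappa_{\Pi g}=\sum_e\log\cosh(z_e-s_e),\qquad s_e=(\bar\Pi z)_e,$$
is $(1+o(1))$-realizable. Its quadratic part is $\frac12\langle z,\Pi z\rangle$.

The remaining terms have even degree $j\ge4$. Since $z_e^2=0$, we have $(z_e-s_e)^j=s_e^j-jz_es_e^{j-1}$. The tensors representing $\sum_es_e^j$ and $\sum_ez_es_e^{j-1}$ have squared Frobenius norms
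$$\sum_{e,e'}(\bar\Pi_{ee'})^j\qquad\text{and}\qquad\sum_e(\bar\Pi_{ee})^{j-1}.$$
Both are at most $4m^2(4/m)^{j-1}\le4^jm^{-j/4}$.

Passing from a tensor to its polynomial increases the norm by a factor of at most $\sqrt{j!}$, and the Taylor coefficients of $\log\cosh$ are bounded. So the nonquadratic part of $\kappa_{\Pi g}$ is small, and Lemma 3.2(a) lets us subtract it. Doing this independently on the disjoint blocks shows that $\frac12\langle z,\Pi z\rangle$ is $(1+o(1))$-realizable.

Now let $\nu=n^{-1/8}$. Balance gives $0\preceq N_x\preceq(1+\nu)P$. Thus $\Sigma_x$ has its spectrum in $[-\nu,1]$ and acts as the identity on the range of $\Pi$. We can therefore write
$$\Sigma_x=(1+\nu)\Pi+\Sigma'-\nu I,\qquad 0\preceq\Sigma'\preceq(1+\nu)\bar\Pi .$$
The last term does not contribute to $\Theta_x$, because $\langle z,z\rangle=0$. The coordinates of $\mathcal N(\Delta_x,\Sigma')$ have second moments at most $n^{-c}$, so its cumulants are $o(1)$-realizable by Lemma 3.2(b). Adding them to $\frac{1+\nu}2\langle z,\Pi z\rangle$ gives $\Theta_x$. ∎

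#### 5.1.2 Averaging Over the Labels

Let $M=\mathbb E_x\exp(\Theta_x)$, where $x$ is uniform on all of $[T]^n$.

**Proposition 5.2.** *We have $\log M=\bar\kappa+u$, where the coefficients of $\bar\kappa$ satisfy the hypotheses of Theorem 1.5 and $u$ is small. Moreover, $M$ has no terms of degree one or two.*

*Proof.* **A kernel representation.** Let $Z$ be the skew-symmetric matrix of the variables $z$. Then
$$\tfrac12\langle z,\Sigma_xz\rangle=-\tfrac12\operatorname{tr}(Z^\top ZN_x)+\tfrac14\operatorname{tr}(Z^\top N_xZN_x).$$
Draw independent vectors $\xi_u\sim\mathcal N(0,N)$ for $u\in[n]$. Also draw a $T\times T$ skew-symmetric matrix $G$ with independent standard Gaussians above the diagonal. The two terms above are the cumulant polynomials of the arrays
$$\frac{\mathrm i\,(\xi_u(x_v)-\xi_v(x_u))}{\sqrt m}\qquad\text{and}\qquad\frac{(R^\top GR)_{x_ux_v}}m,$$
respectively. The imaginary array is only a device for computing moments.

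Define
$$A=B+\frac{R^\top GR}{\sqrt n},\qquad K_A=\begin{pmatrix}A&-I\\I&0\end{pmatrix},\qquad \phi_u=\begin{pmatrix}\sqrt T\,\mathbf e_{x_u}\\ \mathrm i\,\xi_u\end{pmatrix},$$
where $\mathbf e_a$ is a standard basis vector. Let $\kappa(G)=\sum_F\kappa_F(G)z^F$ be the cumulant polynomial, given $G$, of the array $\phi_u^\top K_A\phi_v/\sqrt n$. Its coefficients are real, and
$$M=\mathbb E_G\exp(\kappa(G)).$$

The vectors $\phi_u$ are independent, so $\kappa_F(G)=0$ when $F$ is disconnected. Since $A\mathbf 1=0$ and $\langle\xi_u,\mathbf 1\rangle=0$, we have $\phi_u^\top K_A\,\mathbb E\phi_v=0$. Hence both the moment and the cumulant of any graph with a leaf vanish. This proves the last assertion of the proposition.

**Long paths.** Integrating out a vertex of degree two inserts the matrix $\Omega=\mathbb E\,\phi_u\phi_u^\top=\operatorname{diag}(I,-N)$. For a formal variable $s$,
$$I-s\Omega K_B=\begin{pmatrix}I-sB&sI\\sN&I\end{pmatrix}.$$
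The Schur complement of the lower right block factors as
$$I-sB-s^2N=(I+sR^\top)(I-sR).$$
Because $R^L=0$, its inverse is a polynomial in $s$ of degree at most $2L-2$. So $(I-s\Omega K_B)^{-1}$ is a polynomial of degree at most $2L$, which means that $(\Omega K_B)^{2L+1}=0$.

Put $\ell=2L+2$ and $g_*=1+\max_{a,b}|G_{ab}|$. Since $\|A-B\|_{\rm rc}\le n^{o(1)}\gamma g_*$, it follows that
$$\|K_A\|_{\rm rc}\le n^{o(1)}g_*,\qquad \|K_A(\Omega K_A)^{\ell-1}\|_{\rm rc}\le n^{o(1)}\gamma\,g_*^\ell .\tag{9}$$

**General graphs.** We use the following estimate, proved in Appendix A.1.

**Lemma 5.3.** *Let $F$ be a multigraph, possibly with loops, with $j\le D$ oriented edges. For any $2T\times2T$ matrices $K_e$,*
$$\Big|\mathbb E\prod_{e=(u,v)\in F}\phi_u^\top K_e\phi_v\Big|\le n^{o(j)}\,T^{b(F)}\prod_{e\in F}\|K_e\|_{\rm rc}.$$
*For any one edge, the factor $\|K_e\|_{\rm rc}$ may be replaced by $T^{-1}\sum_{a,b}|(K_e)_{ab}|$.*

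Let $F$ be connected and leafless. Write $j=|F|$, $v=v(F)$, and $b=j-v+1\ge1$. The edges of $F$ split into at most $3b$ paths, possibly closed, whose interior vertices have degree two. Cut these paths into as many segments of $\ell$ edges as possible. If there are $d$ segments in total, then $j\le\ell(d+3b)$.

Apply (2) to $\kappa_F(G)$. In a nonzero term no part has a leaf, so each segment lies within a single part. Also $\sum_ib(F_i)\le b$, because edge-disjoint subgraphs have linearly independent cycle spaces.

Integrate out the interior of each segment, which preserves cycle ranks. Then Lemma 5.3 and (9) give
$$|\kappa_F(G)|\le n^{-j/2+o(j)}g_*^j\,T^b\gamma^d=n^{(1-v)/2+o(j)}g_*^j\,\gamma^{b+d}.$$
Since $b+d\ge j/(3\ell)$ and $\|g_*^j\|_D\le n^{o(j)}$, we obtain
$$\|\kappa_F(G)\|_D\le n^{(1-v)/2-cj}.\tag{10}$$
Thus $\bar\kappa=\mathbb E_G\,\kappa(G)$ satisfies the hypotheses of Theorem 1.5.

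**Fluctuations in $G$.** We claim that, for some $c'>0$,
$$\|\kappa_F(G)-\bar\kappa_F\|_D\le n^{-v/2-c'j}.\tag{11}$$
For $j\ge1/c$, this follows from (10).

For the remaining values of $j$, which are bounded, we differentiate in one entry of $G$. The absolute entries of the derivative of $K_A$ sum to at most $n^{-1/2+o(1)}$. By (2) and the second part of Lemma 5.3, the derivative of $\kappa_F(G)$ is at most
$$n^{-j/2}\,T^{b-1}\,n^{-1/2+o(1)}g_*^j\le n^{-v/2-1/2+o(1)}g_*^j$$
in absolute value. There are fewer than $T^2$ entries, so the Gaussian Poincaré inequality gives $\operatorname{Var}\kappa_F(G)\le\gamma^2n^{-v+o(1)}$. Since $\kappa_F$ has degree at most $j$ in $G$, hypercontractivity gives (11).

Write $w=\kappa(G)-\bar\kappa$. Summing (11) in squares over graphs shows that $|w|_j$ has $L^D$ norm at most $n^{-c''j}$ for some $c''>0$. By (4) and Hölder's inequality, $\mathbb E_Ge^w-1$ is small. Hence so is $u=\log\mathbb E_Ge^w$, and $\log M=\bar\kappa+u$. ∎

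#### 5.1.3 Cancellation and Rounding

Draw $x$ uniformly. If it is balanced, draw $X$ from the realization in Proposition 5.1. Otherwise set $X=0$.

Unbalanced labelings have probability at most $\exp(-n^c)$, and the coefficients of $\exp(\Theta_x)$ are always at most $n^{O(D)}$. Hence $\kappa_X-\log M$ is negligible.

By Proposition 5.2, Theorem 1.5, and Lemma 3.2(a), the polynomial $-\kappa_X$ is $o(1)$-realizable. Let $X'$ realize it, independently of $(x,X)$. Then $\kappa_{X+X'}=0$.

Choose $\rho=1-o(1)$, with $\rho\le1$, so that $\rho(X+X')$ always lies in $[-1,1]^{\mathcal E}$. Given $(x,X,X')$, draw independent signs $Y_e$ with means $\rho(X_e+X'_e)$. Then
$$\mathbb E\,Y^F=\rho^{|F|}\,\mathbb E(X+X')^F=0\qquad(1\le|F|\le D),$$
so $Y$ is $D$-wise independent.

The terms of degree one and two in $\kappa_{X'}$ are negligible, because they vanish in $\log M$. For balanced $x$, the conditional mean of $Y$ is therefore $\rho\Delta_x$ up to a negligible error. Its conditional covariance likewise agrees with $\rho^2\Sigma_x$ off the diagonal. The diagonal entries differ by at most $1+o(1)$, and $\|\Sigma_x\|\le1$. So the covariance has norm at most $3$. ∎

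### 5.2 Prescribing Cumulants: Proof of Theorem 1.5

Say that a polynomial $u$ has *gain* $\alpha>0$ if it is supported on connected graphs with a bounded number of edges and
$$|u_F|\le n^{(1-v(F))/2-\alpha}.$$
By (3), the terms of $\sum_F\kappa_Fz^F$ with $|F|\ge1/c$ form a small polynomial. The other terms have gain $c$. A polynomial of gain greater than $\frac12$ is also small.

By Lemma 3.2(a), it therefore suffices to apply the following proposition a bounded number of times.

**Proposition 5.4.** *A polynomial of gain $\alpha$ is the sum of an $o(1)$-realizable polynomial and a polynomial of gain $3\alpha/2$.*

Its proof uses a counting inequality, proved in Appendix A.2.

**Lemma 5.5.** *Let $F_1,\dots,F_r$ be connected graphs whose union is connected. Let $F$ be a set of edges of the union that meets every $F_i$. Suppose that each edge of the union outside $F$ belongs to $F_i$ for at least two indices $i$.*

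*Call a vertex of the union visible if it is a vertex of $F$, and hidden otherwise. Let $\mu_w$ be the number of indices $i$ for which $F_i$ contains the vertex $w$. Then*
$$d:=\sum_{w\text{ visible}}(\mu_w-1)+\sum_{w\text{ hidden}}(\mu_w-2)\ \ge\ r-1 .$$
*If $F$ is disconnected, then $d\ge r$.*

*Proof of Proposition 5.4.* Let $u$ have gain $\alpha$ and be supported on graphs with at most $h$ edges. Put
$$\lambda=n^{-\alpha/(4h)},\qquad a_F=\frac{u_F}{|F|\,\lambda^{|F|}},\qquad\text{so that}\quad|a_F|\le n^{(1-v(F))/2-3\alpha/4}.$$
For independent signs $(g_e)_{e\in\mathcal E}$, define
$$X_e=\lambda\Big(g_e+\sum_{F\ni e}a_F\,g^{F\setminus e}\Big).\tag{12}$$

Only $O(n^{v-2})$ graphs with $v$ vertices appear in this sum, and their monomials are orthogonal. So the sum has second moment $O(1/n)$. By Lemma 3.2(b), $\kappa_X$ is $o(1)$-realizable.

We now compare $\kappa_X$ with $u$. Fix $F$ with $j\le D$ edges, and expand the joint cumulant of $(X_e)_{e\in F}$ by multilinearity. In each term, some edges $e_1,\dots,e_r$ of $F$ select graphs $F_i\ni e_i$ from (12). Every other edge $e$ selects $g_e$.

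By (2), the joint cumulant of the selected monomials is at most $j^{O(j)}$ in absolute value. It vanishes unless both of the following hold:

1. Every variable $g_e$ occurs an even number of times in total.
2. The monomials cannot be split into two nonempty families with disjoint sets of variables.

*Terms with $r\le1$.* Those with $r=0$ vanish by the first condition. For $r=1$, that condition forces $F_1=F$. The joint cumulant is then $1$, because the full product is $1$ and every proper nonempty subproduct has mean zero. There are $j$ choices of $e_1$, so these terms sum to exactly $j\lambda^ja_F=u_F$.

*Terms with $r\ge2$.* The two conditions imply the hypotheses of Lemma 5.5. If there are $p$ hidden vertices, then
$$\sum_iv(F_i)=d+v(F)+2p .$$
Up to renaming the hidden vertices, there are $j^{O(j)}$ configurations. Each has at most $n^p$ labelings. The total weight of one configuration is thus at most
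$$n^p\prod_{i=1}^rn^{(1-v(F_i))/2-3\alpha/4}=n^{-v(F)/2+(r-d)/2-3\alpha r/4}.$$

Lemma 5.5 now gives
$$|(\kappa_X-u)_F|\le\lambda^jn^{o(j)}\,n^{-v(F)/2-3\alpha/2}\times\begin{cases}\sqrt n,&F\text{ connected},\\1,&F\text{ disconnected}.\end{cases}$$
For large $n$ we have $\lambda^jn^{o(j)}\le\lambda^{j/2}$. By (3), the terms on disconnected graphs form a small polynomial. So do the terms with $j\ge8h/\alpha$, for which $\sqrt n\,\lambda^{j/4}\le1$. The remaining terms have gain $3\alpha/2$.

Thus $u$ is the sum of $\kappa_X$, a small polynomial, and a polynomial of gain $3\alpha/2$. The first two are $o(1)$-realizable. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 5.3

Expand the product in coordinates, so that each half-edge selects a coordinate of the vector $\phi_u$ at its endpoint.

Suppose that $d\ge1$ half-edges at $u$ select coordinates of $\sqrt T\,\mathbf e_{x_u}$. Their expectation is $T^{d/2-1}$ if the indices agree, and zero otherwise. By Wick's formula, the other half-edges at $u$ contribute a sum over pairings, in which each pair is weighted by an entry of $-N$. Over all vertices, there are $j^{O(j)}$ ways to divide and pair the half-edges.

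Fix one such choice. Split $u$ into one vertex holding its unpaired half-edges, if there are any, and one vertex of degree two for each pair. Absorb each matrix $-N$ into an adjacent edge, at a cost of $n^{o(1)}$ in either of the norms in the statement.

We obtain a multigraph $F'$ whose edges carry $T\times T$ matrices $K'_e$. Splitting a vertex does not increase the cycle rank, so $b(F')\le b(F)$. A vertex of $F'$ of degree $d$ has weight $T^{d/2-1}$, so our term equals
$$T^{\,j-v(F')}\sum_{y:\,V(F')\to[T]}\ \prod_{e=(u,v)}(K'_e)_{y_uy_v}.$$

In each component of $F'$, choose a rooted spanning tree. Bound the other edges by their largest absolute entries. Then sum over the labels from the leaves toward the root. Each edge contributes at most $\|K'_e\|_{\rm rc}$, and each root contributes $T$. The total power of $T$ is $b(F')$, which proves the first claim.

For the second claim, include the distinguished edge in its spanning tree and sum over its two endpoints last. If it is a loop, take its endpoint as the root. The last sum is at most $\sum_{a,b}|(K'_e)_{ab}|$, in place of $T\|K'_e\|_{\rm rc}$. ∎

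### A.2 Proof of Lemma 5.5

Every edge at a hidden vertex lies outside $F$. So every hidden vertex has $\mu_w\ge2$, and all terms of $d$ are nonnegative.

Form the bipartite incidence graph between the indices $1,\dots,r$ and the visible vertices. Its components divide the graphs $F_i$ into $s$ *groups*. Counting its edges gives
$$\sum_{w\text{ visible}}(\mu_w-1)\ge r-s,$$
with equality exactly when the incidence graph is a forest.

**Case $s\ge2$.** Call a vertex *mixed* if it belongs to graphs from different groups. Mixed vertices are hidden.

The union of any one group is connected. It contains a visible vertex, and it contains a mixed vertex because the whole union is connected. So it has an edge from an unmixed vertex to a mixed vertex $w$.

This edge lies outside $F$, and hence belongs to at least two of the graphs $F_i$. They contain its unmixed endpoint, so they are in the present group. Charge the group to $w$.

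If $a\ge1$ groups are charged to $w$, then $\mu_w\ge\max(3,2a)\ge a+2$. The hidden vertices therefore contribute at least $s$, and $d\ge r$.

**Case $s=1$.** Here $d\ge r-1$, and we must show that equality forces $F$ to be connected.

Under equality, the incidence graph is a tree and every hidden vertex has $\mu_w=2$. In particular, no two of the graphs share two visible vertices. So an edge of $F_i$ with both endpoints visible belongs to no other graph, and therefore lies in $F$.

Suppose that some path in $F_i$ joins two distinct visible vertices and has a nonempty interior consisting of hidden vertices. Its first edge also belongs to some $F_{i'}$ with $i'\ne i$. Each hidden vertex belongs to only two graphs, so every later edge belongs to $F_{i'}$ as well. Then $F_i$ and $F_{i'}$ share two visible vertices, which is impossible.

Thus every simple path in $F_i$ between visible vertices lies entirely in $F$. Each $F_i$ is connected and there is only one group, so $F$ is connected. ∎
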